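# On the price of estimating the input distribution separately in uncertainty propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kersting and Kohler estimate the density of $Y=m(X)$ in three steps. They fit a density to $n$ observations of the $d$-dimensional input $X$, send artificial inputs drawn from it through the simulation model $m$, and smooth the outputs with a symmetric nonnegative kernel and a nonrandom bandwidth. We study how small the $L_1$ error can be made by an arbitrary input estimate which does not use $m$. We assume that $X$ and $Y$ have compactly supported densities of Hölder smoothness $s>2$ and that $m$ is uniformly increasing in one variable. For Lipschitz continuous $m$ the minimax rate of the method is
$$n^{-\min\left\{\frac{s}{2s+1},\ \frac{3s+2d-2}{4s+5d+2}\right\}}.$$
So the univariate rate can be attained if and only if $d\le 2s+1$. For models of any fixed Hölder smoothness $p\ge1$ we prove upper and lower bounds whose exponents both tend to $2/5$ as $d\to\infty$. The loss disappears for hierarchical interaction models of order $d^*$ if $p\ge\max\{d^*,s+1\}$.

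## 1 Introduction

Let the outcome of an experiment with a technical system be $Y=m(X)$. Here $m:\mathbb R^d\to\mathbb R$ is a simulation model, and the random input $X$ has an unknown density $f$. We observe independent copies $X_1,\dots,X_n$ of $X$ and want to estimate the density $g$ of $Y$ in $L_1$.

Kersting and Kohler (2020) proceed as follows. They construct a density $\hat f_n$ from the observed inputs, draw $\bar X_1,\dots,\bar X_N$ independently from it, and compute
$$\hat g(y)=\frac1{Nh}\sum_{i=1}^N K\Big(\frac{y-m(\bar X_i)}h\Big),\tag{1}$$
where $K$ is a symmetric probability density. An expensive $m$ is replaced by a surrogate. By their Theorem 1, the expected $L_1$ error is at most of order
$$\mathbf E\int|\hat f_n(x)-f(x)|\,dx,\tag{2}$$
apart from terms which become negligible with enough computing effort. For normal inputs this gives the rate $n^{-1/2}$.

Now suppose we only know that $f$ and $g$ have Hölder smoothness $s$. Then the worst case of (2) is at least of order $n^{-s/(2s+d)}$, whereas a univariate density of this smoothness can be estimated at the rate $n^{-s/(2s+1)}$. Can a better input estimate close this gap?

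We allow every probability density $\hat f_n$ computed from $X_1,\dots,X_n$ and independent auxiliary random numbers, and call it an *input model*. It may not depend on $m$. This is the case whenever the input distribution is fitted once and then used for different simulation models.

Set
$$\kappa(t,d)=\frac{3t+2d-2}{4t+5d+2}=\frac25+\frac{7(t-2)}{5(4t+5d+2)}.$$
For $s>2$, compactly supported $f$, and $m$ uniformly increasing in its first variable, we prove three results.

- If $m$ has smoothness $p\ge1$ and $d>2s+9p-8$, no input model gives a worst-case error of smaller order than $n^{-\kappa(s+p-1,d)}$ (Theorem 1).
- For Lipschitz continuous $m$ this bound is attained. The minimax rate of (1) is $n^{-s/(2s+1)}$ for $d\le2s+1$ and $n^{-\kappa(s,d)}$ for $d>2s+1$ (Theorem 2).
- For hierarchical interaction models the order $d^*$ decides. The univariate rate is attainable if $p\ge\max\{d^*,s+1\}$, and the lower bound persists, with $d^*$ in place of $d$, if $d^*>2s+9p-8$ (Theorem 3).

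Under these assumptions, then, (2) can be replaced by $n^{-2/5}$ in every dimension. For given $s$ and $p$, no exponent larger than $2/5$ is valid in all dimensions.

The reason is that an input model with small bias must put a fixed fraction of its mass very close to the observed inputs. Some simulation model turns these concentrations into fluctuations of the output density.

### 1.1 Discussion of related results

Besides Kersting and Kohler (2020), the closest work is Bott, Felber and Kohler (2015), who also estimate the input density in a simulation model. Upper bounds for estimates based on artificial data are given by Devroye, Felber and Kohler (2013) and Kohler and Krzyżak (2021). We know of no earlier bound which separates (1), with an arbitrary input model, from unrestricted estimates.

The exponent $2/5$ is the classical limit of univariate kernel estimates with nonnegative kernels; see Rosenblatt (1956) and Devroye and Penrod (1984). That limit concerns one particular estimate, and nonlinear nonnegative estimates overcome it. Examples are the multiplicative correction of Jones, Linton and Nielsen (1995) and, given the score function, the estimate of Epstein et al. (2025). Theorem 1 covers every correction which can be computed from the input sample.

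Bickel and Ritov (2003) ask when one nonparametric estimate can be plugged into many functionals. Derumigny and Schmidt-Hieber (2023) show in several models that small bias forces large variance. Our lower bound is a trade-off of this kind, in which nonnegativity determines the exponent.

Several tools are borrowed. The integration by parts in Lemma 3 comes from the van Trees inequality (Gill and Levit, 1995). The estimate in Section 3 is a multiplicative bias correction. It uses products of independent factors to stay nonnegative, a device known from Monte Carlo methods (cf. Jacob and Thiery, 2015). Theorem 3 a) is a minimum distance argument in the style of Yatracos (1985).

### 1.2 Notation

We write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$. Let $t=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$. Then $\|u\|_{C^t}$ is the maximum of the supremum norms of the derivatives of $u$ up to order $k$ and of the $\beta$-Hölder constants of those of order $k$. In particular, $\|u\|_{C^1}$ is the bounded Lipschitz norm. If $\delta\le1$ and the derivatives of each order $j\le k+1$ are $O(\delta^{t-j})$, then $\|u\|_{C^t}=O(1)$.

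For a kernel $H$ on $\mathbb R^k$ we set $H_b(x)=b^{-k}H(x/b)$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the fixed parameters of the function classes.

### 1.3 Outline

Section 2 contains the lower bound. Lipschitz continuous models are treated in Section 3 and hierarchical models in Section 4. All proofs are in Section 5.

## 2 A general lower bound

Let $d\ge2$, $s>2$ and $p\ge1$. Throughout, $C$ is a constant which is sufficiently large in terms of $d$, $s$ and $p$. We use the following assumptions.

**(A1)** The density $f$ vanishes outside $[-3,3]^d$, and $\|f\|_{C^s}\le C$.

**(A2)** The function $m$ is continuously differentiable, $\|m\|_{C^p}\le C$, and $\partial_1m\ge1/4$ on $[-4,4]^d$.

**(A3)** The density $g$ of $m(X)$ satisfies $\|g\|_{C^s}\le C$.

They imply the assumptions on $f$, $m$ and $g$ in Theorem 2 of Kersting and Kohler (2020), with $d^*=d$. Let $\mathcal M_p$ be the class defined by (A2). For $\mathcal M\subseteq\mathcal M_p$ set
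$$R_n(\mathcal M)=\inf_{\hat f_n}\ \sup_{(f,m)}\ \inf_{K,h,N}\ \mathbf E\int|\hat g(y)-g(y)|\,dy .$$
The first infimum is over all input models. The supremum is over all pairs with $m\in\mathcal M$ which satisfy (A1) and (A3); we call them *admissible*. The last infimum is over nonrandom symmetric probability densities $K$, bandwidths $h>0$ and sample sizes $N$. These three may therefore be chosen by an oracle which knows $f$ and $m$.

**Theorem 1.** *Let $s>2$, $p\ge1$ and $d>2s+9p-8$. There is a constant $c>0$ such that for all sufficiently large $n$*
$$R_n(\mathcal M_p)\ge c\cdot n^{-\kappa(s+p-1,d)}.$$

**Remark 1.** The theorem limits the method (1), not the estimation problem. A higher order kernel applied to $m(X_1),\dots,m(X_n)$ achieves $n^{-s/(2s+1)}$ under (A1)–(A3). So it is essential that $K$ is nonnegative, as it is in Kersting and Kohler (2020). A data-dependent $h$ is not covered, while $\hat f_n$ may depend on the data in any way.

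**Remark 2.** Replacing $m$ in (1) by a surrogate $\hat m$ changes $\hat g$ in $L_1$ by at most $\|\hat m-m\|_\infty/h$ times the total variation of $K$. The lower bound thus also holds for sufficiently accurate surrogates.

## 3 The optimal rate in the case of Lipschitz continuous simulation models

We now construct an input model which attains the lower bound for $p=1$. To simplify notation we assume that $3n$ observations are available.

Let $H$ be a smooth symmetric probability density on $\mathbb R^d$. Let $\Pi$ be a smooth kernel with integral one whose moments of orders $1,\dots,\lceil s\rceil$ vanish. Both are supported in the unit ball. Set
$$\gamma=n^{-\frac1{2s+d}},\qquad \epsilon=\gamma^s\log n,\qquad
\delta=\begin{cases}n^{-1/(2s+1)},&d\le2s+1,\\ n^{-7/(4s+5d+2)},&d>2s+1,\end{cases}$$
and $b=c_1\delta\min\{1,n\delta^d\}^{1/2}$ with a small constant $c_1>0$.

The first third of the sample gives a pilot estimate and a smoothing operator with local bandwidth:
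$$\tilde f(z)=2\epsilon+\frac1n\sum_{i=1}^n\Pi_\gamma(z-X_i),\qquad (Tq)(z)=(H_{b\tilde f(z)}*q)(z).$$
A kernel estimate with this bandwidth has mean $Tf$, so we would like to multiply it by $f/Tf$. The derivative of $q\mapsto\log\big(q(z)/(Tq)(z)\big)$ at $\tilde f$ is
$$\mathcal L_zq=\frac{q(z)}{\tilde f(z)}-\frac{(Tq)(z)}{(T\tilde f)(z)}.$$
With $\Lambda_z(x)=\mathcal L_z\Pi_\delta(\cdot-x)$ we define
$$W(z)=\frac{\tilde f(z)}{(T\tilde f)(z)}\prod_{i=n+1}^{2n}\Big(1+\frac{\Lambda_z(X_i)}n\Big),\qquad
\hat F(z)=\frac1n\sum_{i=2n+1}^{3n}H_{b\tilde f(z)}(z-X_i),$$
and finally
$$f^*=W\cdot\hat F\cdot 1_{[-3,3]^d},\qquad \hat f_n=f^*\Big/\int f^*.\tag{3}$$
If these formulas do not define a probability density, $\hat f_n$ is any fixed density on $[-3,3]^d$.

**Theorem 2.** *Let $s>2$ and $d\ge2$. Then*
$$R_n(\mathcal M_1)\asymp\begin{cases}n^{-\frac s{2s+1}},&d\le2s+1,\\[1mm] n^{-\frac{3s+2d-2}{4s+5d+2}},&d>2s+1.\end{cases}$$
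*This rate is attained by the input model (3) with $K=\frac121_{[-1,1]}$, $h=n^{-1/2}$ and $N=n^2$. The upper bound holds for every $\mathcal M_p$ with $p\ge1$.*

Theorems 1 and 2 immediately give the following.

**Corollary 1.** *If $s>2$, $p\ge1$ and $d>2s+9p-8$, then*
$$n^{-\kappa(s+p-1,d)}\lesssim R_n(\mathcal M_p)\lesssim n^{-\kappa(s,d)}.$$
*Both $\kappa(s+p-1,d)$ and $\kappa(s,d)$ exceed $2/5$ and tend to $2/5$ as $d\to\infty$.*

For $p>1$ and fixed $d$ a gap between these two exponents remains.

**Remark 3.** For $s=4$, $d=20$ and $p=1$, the bound (2) gives $n^{-1/7}$. The best input model gives $n^{-25/59}$, and unrestricted estimates give $n^{-4/9}$.

**Remark 4.** For $d>2s+1$ we have $n\delta^d\to0$. The correction in (3) then works below the typical distance between observations, and $\hat f_n$ is not even $L_1$-consistent for $f$.

## 4 The case of hierarchical simulation models

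We use the generalized hierarchical interaction models of order $d^*\le d$ of Kohler and Krzyżak (2017). A model of level $0$ has the form $u(a_1^Tx,\dots,a_{d^*}^Tx)$. A model of level $l+1$ is a sum of at most $I$ terms $u(v_1(x),\dots,v_{d^*}(x))$, where the $v_j$ have level $l$.

Fix $l$ and $I$. Let $\mathcal H_{p,d^*}$ consist of those $m\in\mathcal M_p$ which have a representation of level at most $l$ with all $\|u\|_{C^p}\le C$ and all $\|a_j\|\le C$.

**Theorem 3.** *Let $s>2$ and $p\ge1$.*

*a) If $p\ge\max\{d^*,s+1\}$, then $R_n(\mathcal H_{p,d^*})\asymp n^{-s/(2s+1)}$.*

*b) If $d^*>2s+9p-8$, then $R_n(\mathcal H_{p,d^*})\gtrsim n^{-\kappa(s+p-1,d^*)}$.*

**Remark 5.** Kersting and Kohler use the hierarchical structure only for the surrogate. By part a), a structure of low order also makes the input step rate optimal. The input model needs to know the class, but not the function $m$.

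## 5 Proofs

Throughout, $n$ is sufficiently large and $Q=[0,1]^d$. Fix a smooth density $w$ supported in $[-3,3]$ which is a positive constant on $[0,2]$, and set $f_0(x)=\prod_jw(x_j)$. Also fix a smooth nondecreasing function $\sigma:\mathbb R\to[-5,5]$ with $\sigma(y)=y$ for $|y|\le9/2$ and $\sigma'(y)=0$ for $|y|\ge6$.

### 5.1 Proof of Theorem 1

Set $t=s+p-1$ and $\kappa=\kappa(t,d)$. The assumption says that $d-2t+6>7p$; in particular $d>2t+1$. In this subsection we choose $\delta\asymp n^{-7/(4t+5d+2)}$ such that $1/\delta$ is an even integer, and we set
$$a=n\delta^d,\qquad b=\delta\sqrt a .$$
Then
$$a\asymp n^{-\frac{2(d-2t-1)}{4t+5d+2}},\qquad b\asymp n^{-\frac{d-2t+6}{4t+5d+2}},\qquad a\delta^t\asymp(nb)^{-1/2}\asymp n^{-\kappa}.\tag{4}$$
Moreover, for some $\nu>0$,
$$a+n^{\kappa}\delta^{(d-1)/2}+nb^{1+(d-1)/p}\lesssim n^{-\nu}.\tag{5}$$
For the second term this follows from $\frac72(d-1)-(3t+2d-2)=\frac32(d-2t-1)>0$. For the third it follows from $(d-2t+6)(p+d-1)>7pd>p(4t+5d+2)$.

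We may assume $R_n(\mathcal M_p)<n^{-\kappa}$. Take any $\eta$ with $R_n(\mathcal M_p)<\eta\le n^{-\kappa}$. There is an input model $\hat f_n$ such that for each admissible pair some choice of $(K,h,N)$ gives an expected error of at most $\eta$. Let $\hat\mu$ be the measure with density $\hat f_n$. We have to show that $\eta\gtrsim n^{-\kappa}$.

We use simulation models
$$m(x)=\sigma(x_1+u(x))\qquad\text{with smooth } u,\quad |u|\le\tfrac12,\quad|\partial_1u|\le\tfrac12 .$$
We call $(f,u)$ a *test pair* if $f$ is a density on $[-3,3]^d$ and $\|f\|_{C^s}$, $\|u\|_{C^p}$ and $\|g\|_{C^s}$ are $O(1)$. Two explicit families of test pairs occur below. Their norms, like all constants in this subsection, are bounded in terms of $d,s,p$ alone. So for large $C$ both $(f,m)$ and $(f,m+m^2/20)$ are admissible.

The first lemma removes the kernel $K$. Choose $q\in\mathbb N$, independent of $n$, with $\delta^{(t-2)(q-1)}\le b^2$. Let $\Phi$ be the set of smooth $\phi$ supported in $[-3,3]$ with $\|\phi^{(j)}\|_\infty\le b^{-j}$ for $0\le j\le2q$.

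**Lemma 1.** *For every test pair,*
$$\mathbf E\sup_{\phi\in\Phi}\Big|\int\phi(x_1+u(x))\,(\hat f_n-f)(x)\,dx\Big|\lesssim\eta .$$
*The constant depends on the pair only through the bound on $\|g\|_{C^s}$.*

**Proof.** Let $Z$ have density $\mathbf E\hat f_n$, and let $U$ be independent of $Z$ with the density $K_h$ chosen for $(f,m)$. Then $m(Z)+U$ has density $\mathbf E\hat g$, and $\|\mathbf E\hat g-g\|_1\le\eta$. Since $|m|\le7$, this forces $\mathbf P\{|U|>14\}\le\eta$.

Set $U^*=U1_{\{|U|\le14\}}$. The bounded variables $m(Z)+U^*$ and $m(X)$ have total variation distance $O(\eta)$. As $U^*$ is symmetric,
$$\mathbf Em(Z)=\mathbf Em(X)+O(\eta),\qquad \mathbf Em(Z)^2+\mathbf E(U^*)^2=\mathbf Em(X)^2+O(\eta).$$
The first relation also holds for $m+m^2/20$, with the same $Z$, because $\hat f_n$ does not depend on the simulation model. Hence $\mathbf Em(Z)^2=\mathbf Em(X)^2+O(\eta)$, and therefore
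$$\mathbf E\min\{1,U^2\}\lesssim\eta .$$

Let $S\phi(y)=\mathbf E\phi(y+U)$. Symmetry and Taylor's formula give
$$\|(1-S)\phi\|\lesssim\eta\,(\|\phi\|+\|\phi''\|)$$
in both the supremum norm and the $L_1$ norm. Thus $\|g-Sg\|_1\lesssim\eta$. By (4) we have $\eta/b^2\lesssim\delta^{t-2}$, so for $\phi\in\Phi$
$$\|(1-S)^q\phi\|_\infty\lesssim(\eta/b^2)^q\lesssim\eta .$$

Write $\phi=S\tilde\phi+(1-S)^q\phi$, where $\tilde\phi=\sum_{j=0}^{q-1}(1-S)^j\phi$ is bounded by $2^q$. With $\bar g=\mathbf E\{\hat g\mid\hat f_n\}$ we obtain
$$\Big|\int\phi(m(x))(\hat f_n-f)(x)\,dx\Big|\le2^q\|\bar g-Sg\|_1+O(\eta).$$
Jensen's inequality gives $\mathbf E\|\bar g-g\|_1\le\eta$. Since $\phi\circ\sigma=\phi$, the lemma follows. ∎

Next we bound the bias of $\hat f_n$ on cells of side length $\delta$. For $k\in\{0,\dots,1/\delta-1\}^d$ let $Q_k=\delta(k+Q)$, and for a function $\psi$ write $\psi_k(x)=\psi(x/\delta-k)$. The $\delta^{1-d}$ indices with a common first component $k_1$ form a *slab*.

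Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$. Let $\psi^{(0)},\dots,\psi^{(d+1)}$ be the functions $\chi,\ x_1\chi,\dots,x_d\chi,\ \|x\|^2\chi$. For $\theta=(\theta_{k,l})$ with entries in $[-1,1]$ set
$$f_\theta=f_0+\delta^s\sum_{k,l}\theta_{k,l}\Big(\psi_k^{(l)}-\delta^d\,\frac{\int\psi^{(l)}}{\int\chi}\,\chi\Big).$$
The difference $f_\theta-f_0$ is supported in $Q$ and has integral zero. Its derivatives of order $j$ are $O(\delta^{s-j})$. So $f_\theta$ is a density with $\|f_\theta\|_{C^s}\lesssim1$, and $f_\theta\asymp1$ on $Q$.

**Lemma 2.** *Let $\psi$ be one of the $\psi^{(l)}$. Set $B_k(\theta)=\int\psi_k\,(\mathbf E_\theta\hat f_n-f_\theta)$, and let $\bar B_j(\theta)$ be the mean of these numbers over the slab $k_1=j$. Then, uniformly in $\theta$,*
$$\sum_k|B_k(\theta)-\bar B_{k_1}(\theta)|\lesssim\eta\,\delta^{1-p}.$$

**Proof.** Let $\tau=c\,\delta^{p-1}$ with a small constant $c>0$. The map $x_1\mapsto x_1+\tau\psi(x_1,x')$ has an inverse $y\mapsto y+\tau\tilde\psi(y,x')$. The function $\tilde\psi$ vanishes outside the support of $\psi$, and its derivatives are bounded uniformly in $\tau$.

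Let $\xi=(\xi_k)$ be a $0$–$1$ vector with exactly half of its entries equal to one in each slab. Fix a smooth probability density $\omega$ supported in $(1,2)^{d-1}$ and set
$$V_\xi(y,x')=\sum_k\xi_k\tilde\psi_k(y,x')-\omega(x')\int\sum_k\xi_k\tilde\psi_k(y,v)\,dv,\qquad G_\xi(y,x')=y+\tau\delta V_\xi(y,x').$$
The integral equals $\frac12\sum_{j=0}^{1/\delta-1}\int\tilde\psi(y/\delta-j,v)\,dv$, so it does not depend on $\xi$. The function $V_\xi$ is supported in $(0,1)\times(0,2)^{d-1}$ and satisfies $\int V_\xi(y,x')\,dx'=0$. Its derivatives of order $j$ are $O(\delta^{-j})$.

Let $x_1\mapsto x_1+u_\xi(x)$ be the inverse of $G_\xi(\cdot,x')$. Differentiating the identity $u_\xi=-\tau\delta V_\xi(x_1+u_\xi,x')$ shows that the derivatives of $u_\xi$ of order $j$ are $O(\tau\delta^{1-j})$. Hence $\|u_\xi\|_{C^p}\lesssim1$, and $|u_\xi|,|\partial_1u_\xi|\le1/2$ if $c$ is small.

The output density is
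$$g(y)=\int f_\theta(G_\xi(y,x'),x')\,\partial_yG_\xi(y,x')\,dx'.$$
Since $w$ is constant on $[0,2]$ and $\int V_\xi\,dx'=0$, the contribution of $f_0$ is exactly $w(y)$. By the chain rule, the contribution of $f_\theta-f_0$ has $j$th derivative $O(\delta^{s-j})$. So $(f_\theta,u_\xi)$ is a test pair.

Choose $\phi_0\in C_c^\infty((0,1))$ with $\phi_0(y)=y$ on an interval containing the first coordinates of the support of $\psi$. This interval is mapped onto itself by $x_1\mapsto x_1+\tau\psi(x)$. Let $\phi(y)=\sum_{j=0}^{1/\delta-1}\phi_0(y/\delta-j)$. On $Q$ we have $u_\xi=\tau\delta\sum_k\xi_k\psi_k$, and outside $Q$ the function $u_\xi$ does not depend on $\xi$. Consequently
$$\phi(x_1+u_\xi(x))-\phi(x_1+u_{1-\xi}(x))=\tau\sum_k(2\xi_k-1)\psi_k(x)\qquad(x\in\mathbb R^d).$$
Since $b\le\delta$, a constant multiple of $\phi$ lies in $\Phi$. Lemma 1 yields
$$\tau\sum_k(2\xi_k-1)B_k\lesssim\eta .$$

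Now let $\xi$ select the larger half of the $B_k$ in each slab. The last sum is then the sum of the absolute deviations from the slab medians. The sum of the absolute deviations from the slab means is at most twice as large. ∎

The third lemma combines this bias bound with the nonnegativity of $\hat f_n$.

**Lemma 3.** *There are constants $c_2,c_3>0$ and a parameter $\theta$ such that the set*
$$A=\{z\in Q:\ \|z-X_i\|\le c_2b\ \text{ for some } i\}$$
*satisfies $\mathbf E_\theta\,\hat\mu(A)\ge c_3$.*

**Proof.** Fix $l,l'$ and define $B_k$ with $\psi=\psi^{(l')}$. It is a polynomial in $\theta$. Differentiation of the joint density of the sample gives
$$\delta^{-s}\frac{\partial B_k}{\partial\theta_{k,l}}=\mathbf E_\theta\Big\{\sum_{i=1}^n\frac{\psi^{(l)}_k(X_i)}{f_\theta(X_i)}\int\psi_k^{(l')}d\hat\mu\Big\}-\delta^d\int\psi^{(l)}\psi^{(l')}+O\big(a\,\mathbf E_\theta\hat\mu(Q_k)+\delta^{2d}\big).\tag{6}$$
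The remainder comes from the multiple of $\chi$ subtracted in $f_\theta$. Its sum over $k$ is $O(a)$.

Let the $\theta_{k,l}$ be independent and uniformly distributed on $[-1,1]$. Set
$$\lambda_k=\prod_{r=0}^{d+1}(1-\theta_{k,r}^2),\qquad \zeta_k=-\frac{\partial\lambda_k}{\partial\theta_{k,l}}.$$
The $\zeta_k$ are independent, centered and bounded by $2$. Integration by parts gives $\mathbf E\sum_k\lambda_k\,\partial B_k/\partial\theta_{k,l}=\mathbf E\sum_k\zeta_kB_k$, and
$$\Big|\sum_k\zeta_kB_k\Big|\le2\sum_k|B_k-\bar B_{k_1}|+\max_j\Big|\delta^{d-1}\sum_{k:\,k_1=j}\zeta_k\Big|\cdot\sum_k|B_k| .$$
Here $\sum_k|B_k|\lesssim1$. By Hoeffding's inequality the maximum has expectation $O(\delta^{(d-1)/2}\sqrt{\log n})$. With Lemma 2, (4) and (5) we get
$$\Big|\mathbf E\sum_k\lambda_k\frac{\partial B_k}{\partial\theta_{k,l}}\Big|\lesssim n^{-\kappa}\delta^{1-p}\asymp a\delta^s.\tag{7}$$

For bounded measurable $\Psi$ supported in $(0,1)^d\times(0,1)^d$ define
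$$\Gamma(\Psi)=\mathbf E\sum_k\lambda_k\sum_{i=1}^n\frac1{f_\theta(X_i)}\int\Psi\Big(\frac{X_i}\delta-k,\frac z\delta-k\Big)\hat\mu(dz),$$
where the expectation includes $\theta$. This linear functional is positive. By (6) and (7),
$$\Gamma(\Psi)=(2/3)^{d+2}\int\Psi(x,x)\,dx+O(a)$$
for every fixed linear combination $\Psi$ of the products $\psi^{(l)}(x)\psi^{(l')}(z)$.

Both $\Psi_0(x,z)=\chi(x)\chi(z)$ and $\Psi_1(x,z)=\Psi_0(x,z)\|x-z\|^2$ are such combinations. Thus $\Gamma(\Psi_0)\gtrsim1$ and $\Gamma(\Psi_1)\lesssim a$. By Markov's inequality, $\Gamma(\Psi_01_{\{\|x-z\|\le c_2\sqrt a\}})\gtrsim1$ for a large constant $c_2$. It follows that
$$\mathbf E\sum_k\#\{i:X_i\in Q_k\}\cdot\hat\mu(A\cap Q_k)\gtrsim1 .$$

The probability that some cell contains $J$ or more observations is $O(\delta^{-d}a^J)$. By (5) this is $o(1/n)$ for a large fixed $J$. Hence $\mathbf E\hat\mu(A)\gtrsim1$, and some $\theta$ attains at least this average. ∎

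**Completion of the proof.** Fix $f=f_\theta$ from Lemma 3. We shift thin tubes parallel to the first axis by independent random amounts.

*The simulation models.* Let $L$ be a fixed integer, chosen below, and let $\ell=(Lb)^{1/p}\ge b$. Choose $\omega_1\in C_c^\infty((0,1)^{d-1})$ with $0\le\omega_1\le1$ which equals one on a set of measure at least $1-c_3/4$. For $v\in[0,\ell]^{d-1}$ and $k\in\mathbb Z^{d-1}$ define
$$D_k=\mathbb R\times\big(v+\ell(k+[0,1)^{d-1})\big),\qquad \Omega(x')=\sum_k\omega_1\Big(\frac{x'-v}\ell-k\Big),$$
and let $M=\{x:\Omega(x')<1\}$. By averaging over $v$ we can fix a nonrandom $v$ with $\mathbf E\hat\mu(M)\le c_3/4$.

Let the $\xi_k$ be independent of each other and of everything else, and uniformly distributed on $\{0,\dots,L-1\}$. Set $u(x)=b\,\xi_k\,\Omega(x')$ for $x\in D_k$. This function depends only on $x'$, and its derivatives of order $j$ are $O(\ell^{p-j})$. The output density $\int f(y-u(x'),x')\,dx'$ has $C^s$ norm at most $6^{d-1}\|f\|_{C^s}$. So $(f,u)$ is a test pair for every $\xi$.

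Let $\rho\ge0$ be smooth and supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\rho(y-j)=1$. Set $\phi_j(y)=\rho(y/b-j)$ and
$$Z_{j,k}(r)=\int_{D_k}\phi_j\big(x_1+br\,\Omega(x')\big)(\hat f_n-f)(x)\,dx .$$
Let $j$ range over the indices for which the support of $\phi_j$ meets $[0,1]$. For all choices of signs, a fixed multiple of $\sum_j\pm\phi_j$ lies in $\Phi$. Lemma 1, applied for each $\xi$, gives
$$\mathbf E\sum_j\Big|\sum_kZ_{j,k}(\xi_k)\Big|\lesssim\eta.\tag{8}$$

*Occupied pairs.* Call $(j,k)$ *occupied* if $\phi_j(x_1)>0$ for some $x\in A\cap D_k$. Each observation makes at most $c_4=(2c_2+3)^d$ pairs occupied. Fix an integer $J>1/\nu$. Let $\mathcal E$ be the event that both of the following hold:

1. For every $j$, at most $c_5nb$ pairs $(j,k)$ are occupied.
2. No axis-parallel box with half side lengths $(L+c_2+1)b,\ (c_2+1)\ell,\dots,(c_2+1)\ell$ contains more than $J$ observations.

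For a large constant $c_5$, the first condition holds with probability tending to one. This follows from Bernstein's inequality and a union bound, since $f$ is bounded and $nb\asymp n^{2\kappa}$. If the second condition fails, some observation has $J$ others in the doubled box around it. By (5) this has probability $O(n\cdot n^{-\nu J})$. So $\mathbf P(\mathcal E)\to1$ for each fixed $L$. As $c_3$, $c_4$ and $J$ do not depend on $L$, we can fix $L\ge4c_4J/c_3$.

Let $\bar Z_{j,k}=L^{-1}\sum_{r=0}^{L-1}Z_{j,k}(r)$. Then
$$\sum_{(j,k)\text{ occupied}}\big(Z_{j,k}(0)-\bar Z_{j,k}\big)=\int(\Delta_0-\Delta_1)(\hat f_n-f),$$
where for $x\in D_k$
$$\Delta_0(x)=\sum_{j:\,(j,k)\text{ occupied}}\phi_j(x_1),\qquad \Delta_1(x)=\frac1L\sum_{j:\,(j,k)\text{ occupied}}\ \sum_{r=0}^{L-1}\phi_j\big(x_1+br\,\Omega(x')\big).$$
Both functions take values in $[0,1]$ and vanish outside a set of volume $O(nb\ell^{d-1})=o(1)$. Moreover $\Delta_0=1$ on $A$.

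For $x\notin M$, the inner sum in $\Delta_1$ equals $\sum_r\phi_{j-r}(x_1)\le1$, and it vanishes unless $|jb-x_1|\le Lb$. On $\mathcal E$ we therefore have $\Delta_1\le c_4J/L\le c_3/4$ outside $M$. Hence $\Delta_0-\Delta_1\ge1_A-1_M-c_3/4$ on $\mathcal E$, and
$$\mathbf E\Big\{1_{\mathcal E}\sum_{(j,k)\text{ occupied}}|Z_{j,k}(0)-\bar Z_{j,k}|\Big\}\ge\frac{c_3}2-o(1).\tag{9}$$

*Averaging over the shifts.* Condition on the sample and on $\hat f_n$, and assume that $\mathcal E$ holds. Let $\xi'$ be an independent copy of $\xi$. For fixed $j$ the variables $Y_k=Z_{j,k}(\xi_k)-Z_{j,k}(\xi_k')$ are independent and symmetric. They satisfy $\mathbf E_{\xi,\xi'}|Y_k|\ge L^{-1}|Z_{j,k}(0)-\bar Z_{j,k}|$. The inequalities of Khintchine and Cauchy–Schwarz give
$$2\,\mathbf E_\xi\Big|\sum_kZ_{j,k}(\xi_k)\Big|\ge\mathbf E_{\xi,\xi'}\Big|\sum_kY_k\Big|\gtrsim\mathbf E_{\xi,\xi'}\Big(\sum_kY_k^2\Big)^{1/2}\ge\frac1{L\sqrt{c_5nb}}\sum_{k:\,(j,k)\text{ occupied}}|Z_{j,k}(0)-\bar Z_{j,k}| .$$
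We sum over $j$ and take expectations. By (8), (9) and (4), $\eta\gtrsim(nb)^{-1/2}\asymp n^{-\kappa}$. ∎

### 5.2 Proof of Theorem 2

*Reduction.* Let $m\in\mathcal M_p$. For an integrable function $q$ supported in $[-3,3]^d$, the image of $q(x)\,dx$ under $m$ has the density
$$(P_mq)(y)=\int_{[-3,3]^{d-1}}\frac{q(z(y,x'))}{\partial_1m(z(y,x'))}\,dx'.\tag{10}$$
Here $z(y,x')$ is the point of $[-4,4]\times\{x'\}$ where $m$ equals $y$, and the integrand is zero if there is no such point. The function $P_mq$ vanishes outside $[-C,C]$, and $\|P_mq\|_1\le\|q\|_1$.

With the stated $K$, $h$ and $N$, the Monte Carlo error in (1) is $O((Nh)^{-1/2})$, and $\|K_h*g-g\|_1\lesssim h$. So every input model supported in $[-3,3]^d$ satisfies
$$\mathbf E\|\hat g-g\|_1\le\mathbf E\|P_m\hat f_n-g\|_1+O(n^{-1/2}).\tag{11}$$

We now use the parameters of Section 3. In both cases
$$b\le\delta\le\gamma\qquad\text{and}\qquad\gamma^2\le\delta .$$
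For $d>2s+1$ the last inequality is equivalent to $6s\le3d+4$. Also in both cases, $b^2\delta^{s-2}$ and $(nb)^{-1/2}$ have the order claimed in the theorem.

*The pilot estimate.* For derivatives of order $j\le2$, the kernel estimate $\tilde f-2\epsilon$ has bias and standard deviation $O(\gamma^{s-j})$. We apply Bernstein's inequality and a union bound over a polynomially fine grid. With probability at least $1-1/n$, the errors of all these derivatives are at most $\epsilon\gamma^{-j}$ in supremum norm. The exceptional event contributes at most $2/n$ to the risk.

From now on we condition on a first third of the sample for which these bounds hold. Then
$$f+\epsilon\le\tilde f\le f+3\epsilon,\qquad\|\nabla^2(\tilde f-f)\|_\infty\lesssim\epsilon\gamma^{-2},$$
and the derivatives of $\tilde f$ up to order two are $O(1)$.

By the symmetry of $H$ we have $|q-Tq|\lesssim b^2\tilde f^2\|\nabla^2q\|_\infty$. In particular $T\tilde f\asymp\tilde f$, and
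$$|\mathcal L_zq|=\Big|\frac{q-Tq}{T\tilde f}+q\,\frac{T\tilde f-\tilde f}{\tilde f\cdot T\tilde f}\Big|(z)\lesssim b^2\big(\|\nabla^2q\|_\infty+\|q\|_\infty\big).\tag{12}$$
Thus $|\Lambda_z|\lesssim b^2\delta^{-d-2}$. If $c_1$ is small, then
$$|\Lambda_z(x)|\le\min\{n,\delta^{-d}\}\cdot1_{\{\|x-z\|\le2\delta\}}.\tag{13}$$
Hence $W\ge0$. Since $|1-\int f^*|\le\|P_mf^*-g\|_1$, the normalization in (3) at most doubles the error. It remains to bound $\mathbf E\|P_mf^*-g\|_1$.

*The bias.* Fix $z\in[-3,3]^d$ and omit it from the notation. Set
$$\alpha=f/\tilde f,\qquad\beta=Tf/T\tilde f\in[0,1],\qquad\lambda=\mathbf E\Lambda_z(X)=\mathcal L_z(\Pi_\delta*f).$$
From $\mathcal L_z\tilde f=0$ and (12) we get
$$|\alpha-\beta|=|\mathcal L_z(f-\tilde f)|\lesssim b^2\epsilon\gamma^{-2},\qquad \lambda=\alpha-\beta+O(b^2\delta^{s-2}).$$
Furthermore $\tilde f\cdot(1-\beta)=\tilde f\cdot T(\tilde f-f)/T\tilde f\lesssim\epsilon$. By the independence of $W$ and $\hat F$,
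$$\mathbf Ef^*-f=\tilde f\cdot\big(\beta(1+\lambda/n)^n-\alpha\big)=-\tilde f\cdot(1-\beta)(\alpha-\beta)+O(b^2\delta^{s-2}+\lambda^2).$$
We have $b\le\gamma$ and $\epsilon^2\gamma^{-2}\lesssim\gamma^{2s-4}\le\delta^{s-2}$. Therefore
$$\|\mathbf Ef^*-f\|_\infty\lesssim b^2\epsilon^2\gamma^{-2}+b^2\delta^{s-2}\lesssim b^2\delta^{s-2}.\tag{14}$$

*The variance.* Let $\lambda$ and $\bar\lambda$ belong to two points $z$ and $\bar z$. Up to a bounded factor, $\operatorname{Cov}(W(z),W(\bar z))$ equals
$$\Big(1+\frac{\lambda+\bar\lambda}n+\frac{\mathbf E\Lambda_z(X)\Lambda_{\bar z}(X)}{n^2}\Big)^n-\Big(1+\frac{\lambda+\bar\lambda}n+\frac{\lambda\bar\lambda}{n^2}\Big)^n.$$
By (13), $|\mathbf E\Lambda_z(X)\Lambda_{\bar z}(X)|\lesssim\min\{n,\delta^{-d}\}1_{\{\|z-\bar z\|\le4\delta\}}$. So both bases are $1+O(1/n)$, and
$$\mathbf EW(z)^2\lesssim1,\qquad|\operatorname{Cov}(W(z),W(\bar z))|\lesssim\frac{1_{\{\|z-\bar z\|\le4\delta\}}}{n\delta^d}+\frac1n .$$

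The bandwidth $r(z)=b\tilde f(z)$ has Lipschitz constant $o(1)$. If the kernel windows at $z$ and $\bar z$ overlap, then $r(\bar z)\asymp r(z)$ and $\|z-\bar z\|\le3r(z)$. Together with $Tf\lesssim\tilde f$ this gives
$$|\operatorname{Cov}(\hat F(z),\hat F(\bar z))|\lesssim\frac{\tilde f(z)}{n\,r(z)^d}1_{\{\|z-\bar z\|\le3r(z)\}}+\frac1n .$$

By independence, the covariance of $f^*(z)$ and $f^*(\bar z)$ is
$$\mathbf E\{W(z)W(\bar z)\}\operatorname{Cov}(\hat F(z),\hat F(\bar z))+(Tf)(z)(Tf)(\bar z)\operatorname{Cov}(W(z),W(\bar z)).$$
We insert these bounds in (10), where the integration is over $d-1$ variables. Since $\tilde f(z)/r(z)=1/b$, we obtain
$$\operatorname{Var}\big((P_mf^*)(y)\big)\lesssim\frac1{nb}+\frac1{n\delta}+\frac1n\lesssim\frac1{nb}.$$
With (14) this yields $\mathbf E\|P_mf^*-g\|_1\lesssim b^2\delta^{s-2}+(nb)^{-1/2}$, which proves the upper bound.

*The lower bound.* For $d>2s+1$ it is Theorem 1 with $p=1$. The bound $n^{-s/(2s+1)}$ holds for all $d$ and all estimates by the following standard argument.

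Take $m(x)=\sigma(x_1)$, an integer $k\asymp n^{1/(2s+1)}$ and
$$f(x)=f_0(x)+q(x_1)\omega_2(x'),\qquad q(y)=c\,k^{-s}\sum_{j=0}^{k-1}\pm q_0(ky-j).$$
Here $q_0\in C_c^\infty((0,1))$ is nonzero with integral zero, $\omega_2$ is a smooth density supported in $(0,1)^{d-1}$, and $c$ is small. These pairs are admissible, with $g=w+q$. Changing one sign changes $g$ by order $k^{-s-1}$ in $L_1$ on the corresponding interval. It changes $f$ by $O(c^2/n)$ in squared Hellinger distance. Assouad's lemma (Devroye and Lugosi, 2001, Chapter 15) gives a risk of at least order $k^{-s}$. ∎

### 5.3 Proof of Theorem 3

a) The lower bound was just proved, because $\sigma(x_1)$ belongs to $\mathcal H=\mathcal H_{p,d^*}$.

For the upper bound we use two standard facts (van der Vaart and Wellner, 1996, Theorem 2.7.1, Corollary 2.2.8 and Lemma 2.3.1). Let $\mathcal N(\varepsilon)$ denote covering numbers in the supremum norm.

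- A ball of $C^t$ on a cube in $\mathbb R^k$ satisfies $\log\mathcal N(\varepsilon)\lesssim\varepsilon^{-k/t}$.
- For a class of functions bounded by $c$, the expected maximal difference between sample means and expectations is at most a universal constant times $n^{-1/2}\int_0^c\sqrt{1+\log\mathcal N(\varepsilon)}\,d\varepsilon$.

Let $\pi$ be a smooth, compactly supported univariate kernel with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Set $b=n^{-1/(2s+1)}$ and
$$\tilde g_m(y)=\frac1n\sum_{i=1}^n\pi_b(y-m(X_i)),\qquad \Delta_n(q)=\sup_{m\in\mathcal H}\|\tilde g_m-P_mq\|_1 .$$
Since $p\ge s+1$, formula (10) shows that $\|P_mf\|_{C^s}\lesssim1$ for all $m\in\mathcal H$ and all $f$ satisfying (A1). So $\|\mathbf E\tilde g_m-P_mf\|_1\lesssim b^s$.

By duality, $\|\tilde g_m-\mathbf E\tilde g_m\|_1$ is the maximal difference between sample mean and expectation of $\phi(m(X))$. Here $\phi$ runs through the functions $v\mapsto\int e(y)\pi_b(y-v)\,dy$ with $|e|\le1$. These functions are uniformly bounded and have Lipschitz constant $O(1/b)$. On $[-C,C]$ they therefore satisfy $\log\mathcal N(\varepsilon)\lesssim(b\varepsilon)^{-1}$.

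Each $m\in\mathcal H$ is built from boundedly many Lipschitz components, whose arguments stay in a fixed cube when $x\in[-3,3]^d$. Covering every component and every vector $a_j$ shows that $\mathcal H$ satisfies
$$\log\mathcal N(b\varepsilon)\lesssim(b\varepsilon)^{-d^*/p}\lesssim(b\varepsilon)^{-1}$$
on $[-3,3]^d$. So the compositions $\phi\circ m$ satisfy $\log\mathcal N(\varepsilon)\lesssim(b\varepsilon)^{-1}$ as well, and
$$\mathbf E\Delta_n(f)\lesssim b^s+(nb)^{-1/2}\asymp n^{-s/(2s+1)}.$$

Let $\hat f_n$ minimize $\Delta_n$ over a finite $1/n$-net, in $L_1$, of the densities satisfying (A1). This input model does not depend on $m$, and
$$\sup_{m\in\mathcal H}\|P_m\hat f_n-P_mf\|_1\le\Delta_n(\hat f_n)+\Delta_n(f)\le2\Delta_n(f)+\frac1n .$$
Now (11) gives the assertion.

b) Every input model in dimension $d$ induces one in dimension $d^*$. We append to each observation $d-d^*$ independent coordinates with density $w$, apply the given input model, and take the marginal density of the first $d^*$ coordinates.

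Extend the pairs used in Section 5.1 in dimension $d^*$ in the same way, with $m$ ignoring the new coordinates. For large $C$ the extended pairs are admissible, and their simulation models have order $d^*$ and level $0$. The estimate (1) has the same distribution in both problems. So the proof of Theorem 1 applies with $d^*$ in place of $d$. ∎
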